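# Minimax Regret Design of Experiments with Limited Validity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stoye (2012) showed that if an experiment identifies a treatment effect only up to a bounded bias, then a finite sample attains the minimax regret of an infinite one, and assignment by independent coin flips is optimal. This paper asks which other designs are optimal when each is paired with its best decision rule. (i) For odd sample sizes, random sampling with fair coin flips is the only design, up to the order of subjects, that is optimal for every bias bound. A single value of the bound rules out all others. (ii) I find the exact condition under which a trial with equal arms attains the infinite sample value. Whenever one subject is not enough, it needs three or five more subjects than coin flipping. (iii) In the same cases, pairs matched on a continuous covariate never attain that value. Neither do strata of two or four subjects, whereas strata of six eventually do. Thus three coin flips can outperform any number of matched pairs.

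These are finite sample results, and they hold under any positive bound on the covariate's effect. The loss from balance is exponentially small for a fixed bias bound, but it can be of first order when bias and sampling error are comparable.

**Keywords:** Experimental design, randomization, matched pairs, minimax regret, partial identification, finite sample theory.

## 1 Introduction

Manski (2004) proposed to judge the use of experimental data by the maximal regret of the resulting treatment choice. With two treatments and a perfectly valid experiment, this criterion says little about design: splitting the sample evenly and flipping a coin for each subject are both optimal (Schlag (2006), Stoye (2009)).

Stoye (2012) extended the analysis in two separate directions, covariates of bounded effect and experiments of limited validity. In the second, minimax regret stops falling at a finite sample size, where it reaches the value that unlimited data would deliver. I call this value the *identification bound*. His solution uses independent coin flips. He reports from numerical evaluation that two balanced designs can fail, and he attributes this to their greater precision.

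This raises a question. Is coin flipping one of many optimal designs, or is it necessary? I answer it in a model that has both limited validity and a covariate, so that the competing designs include complete randomization, stratification, matching, and rerandomization.

For each odd sample size, there is a bias bound at which every design other than coin flipping is strictly suboptimal. The alternatives differ greatly in the sample size they need to reach the identification bound. Equal arms cost three or five subjects. Strata of a fixed size of six or more cost a constant factor. Matched pairs never reach the bound, except in cases where a single subject does.

One mechanism drives these findings. Every state in which the experimental effect is zero is a worst case, whatever the success rates in the various subgroups. At each such state, the probability of adopting the treatment must respond to the experimental effect at one particular rate. Balance makes this rate depend on the success rates, and the decision rule cannot always undo the dependence.

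Minimax arguments for randomization have a long history in estimation (Wu (1981), Li (1983), Kallus (2018), Bai (2023)). The closest results are those of Hull (2026) and Sudijono, Dobriban, and Tchetgen Tchetgen (2026), who show that coin flips are minimax for estimating a finite population average effect with bounded outcomes. Hull also proves that exact balance is strictly suboptimal there, and that predetermined pairs of unknown quality waste half the sample. Among his equivariant affine procedures, optimality restricts only the second moments of the assignment. In the present problem it determines the entire distribution of cell counts, and matching fails even if matches are known to be good.

Yata (2021) and Montiel Olea, Qiu, and Stoye (2025, 2026) substantially generalize the Gaussian part of Stoye's analysis, but they take the experiment as given. To my knowledge, neither the uniqueness result nor the thresholds below have appeared before.

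Section 2 states the problem and Stoye's result. Section 3 establishes uniqueness. Section 4 analyzes balanced designs, and section 5 concludes. Proofs are in the appendix.

## 2 Setting Up the Problem

### 2.1 The Decision Problem

Experimental subjects have a covariate \(X\) with known distribution \(P_X\), which may be degenerate. A subject with covariate \(x\) who is assigned treatment \(t\in\{0,1\}\) has a binary outcome with success probability \(\mu_{tx}\), measurable in \(x\). As in Stoye (2012), the effect of the covariate is bounded:
\[
|\mu_{tx}-\mu_{tx'}|\le\kappa\quad\text{for all }t,x,x'.
\]
Here \(\kappa\in(0,1]\) is arbitrary unless stated otherwise.

The experiment identifies \(\Delta=\int(\mu_{1x}-\mu_{0x})\,dP_X\). The decision maker cares about the average effect \(\theta\) in the treatment population and knows only that
\[
\theta\in[a\Delta-b,\;a\Delta+b]\cap[-1,1],\tag{1}
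\]
where \(a\in(0,1]\) and \(b\in(0,1)\). Stoye derives (1) from models of noncompliance and of selection into the sample. For example, if a fraction \(\varepsilon\) of the population cannot be sampled, then \(a=1-\varepsilon\) and \(b=\varepsilon\). A state consists of \((\mu_{tx})\) and \(\theta\). Throughout, I write
\[
k=a/b,\qquad u=k\Delta .
\]

Call \(c=(t,x)\) a *cell*. A *design* \(Q\) is any probability distribution of the cells \((c_1,\dots,c_N)\) of \(N\) subjects. Outcomes \(y_1,\dots,y_N\) are independent given the cells. Assignment may therefore depend on all covariates, but not on earlier outcomes. Let \(\nu\) be the distribution of a cell when \(x\sim P_X\) and \(t\) is an independent fair coin. *Coin flipping* is the design \(\nu^N\).

A rule maps the data to the probability \(\delta\) of giving treatment 1 to the treatment population. The covariate can be used in the design and in the analysis, but this final decision is the same for everyone. Regret is \(\theta\,(1\{\theta>0\}-\mathbb E\delta)\). Let \(V(Q)\) be minimax regret over all rules under \(Q\), and let \(V_N^*=\inf_QV(Q)\). All values are unchanged if outcomes lie in \([0,1]\), by Schlag's (2006) device of replacing each outcome with a Bernoulli draw of the same mean.

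### 2.2 Existing Results

Let \(p_j=4^{-j}\binom{2j}{j}\), and let \(K_N\) be the expected absolute value of a sum of \(N\) independent fair signs. Then
\[
K_{2j-1}=K_{2j}=2jp_j,\qquad K_N\sim\sqrt{2N/\pi}.
\]
The following is due to Stoye (2012; proposition 8 and corollary 9 in the version of December 2010, where \(\gamma_N=K_N/2\)).

**Proposition 1 (Stoye)** *Coin flipping attains \(V_N^*\). With \(N'\) the largest odd number not exceeding \(N\),*
\[
V_N^*=\max_{0\le\Delta\le1}\ \min\{a\Delta+b,1\}\,\Pr\left(\mathrm{Bin}\left(N',\tfrac{1+\Delta}2\right)<\tfrac{N'}2\right).
\]
*This equals the identification bound \(b/2\) if \(k\le K_N\) and exceeds it otherwise.*

Stoye proves this without a covariate. The appendix explains why adding one changes nothing.

## 3 Characterizing the Optimal Design

### 3.1 A Restriction on Optimal Rules

Give subject \(i\) the score \(\xi_i=(2t_i-1)(2y_i-1)\), which is \(+1\) for a success of treatment 1 or a failure of treatment 0. Its mean in cell \((t,x)\) is \(z(t,x)=(2t-1)(2\mu_{tx}-1)\), and \(\Delta=\Delta(z)=\int z\,d\nu\).

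Represent a rule by \(\psi=2\delta-1\in[-1,1]\). Its expectation is
\[
h(z)=\mathbb E_Q\Big[2^{-N}\sum_{\xi\in\{\pm1\}^N}\psi(c,\xi)\prod_{i=1}^N\big(1+\xi_iz(c_i)\big)\Big].\tag{2}
\]
This formula defines a polynomial in \(z\) for all bounded measurable \(z\), whether or not they correspond to states.

**Lemma 2** *Fix a design and a rule.*

*(i) Maximal regret is \(b/2\) if, in every state,*
\[
(1+u)(1-h)\le1\quad\text{and}\quad(1-u)(1+h)\le1.\tag{3}
\]

*(ii) If maximal regret is \(b/2\), then on every finite dimensional space of bounded measurable functions \(z\), the polynomial \(h(z)-k\Delta(z)\) is divisible by \(\Delta(z)^2\).*

Part (ii) says that \(h\) has level zero and slope \(k\) wherever \(\Delta=0\). If the slope is smaller, Nature gains from a small effect that the rule tends to miss. If it is larger, she gains from a small effect that points the wrong way. Because this is a polynomial identity, it has the same force for every \(\kappa>0\).

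### 3.2 Uniqueness of Coin Flipping

**Proposition 3** *Let \(N\ge3\) be odd, and fix \(a\). The following are equivalent.*

*(i) \(V(Q)=V_N^*\) for every \(b\in(0,1)\).*

*(ii) \(V(Q)=V_N^*\) for \(b=a/K_N\).*

*(iii) After a uniformly random permutation of the subjects, the cells have distribution \(\nu^N\).*

*Any design that violates (iii) is strictly suboptimal for all \(b\) in an open interval around \(a/K_N\).*

Without a covariate, (iii) says that the number of treated subjects is exactly \(\mathrm{Bin}(N,1/2)\). With one, it also excludes stratified sampling and every scheme that changes the distribution of covariate imbalance. Statement (i) is the relevant requirement if the experiment is to serve readers who disagree about \(b\). Oddness cannot be dropped, since an even sample does no better than the odd one below it and so has a subject to spare.

For intuition, let \(N=3\) and \(k=K_3=3/2\). Only the majority rule, \(\psi=\operatorname{sign}(\xi_1+\xi_2+\xi_3)\), is steep enough at \(\mu_0=\mu_1=1/2\). Under coin flipping it has \(h=(3\Delta-\Delta^3)/2\), so its slope is \(3/2\) whenever \(\Delta=0\).

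Now suppose that the arms have sizes 1 and 2, in random order. At \(\mu_0=\mu_1=\mu\), the slope becomes \([3+(2\mu-1)^2]/2\), which is too large unless \(\mu=1/2\). The samples in which everyone receives the same treatment supply exactly the correction that is needed.

## 4 Imposing Balance

### 4.1 Balancing the Arms

Let \(N=2n\ge4\). *Complete randomization* draws a simple random sample and assigns \(n\) subjects to each arm, independently of covariates. (Stoye calls this design matched pairs. I reserve that term for matching on \(X\).)

Let \(S_t\) count successes in arm \(t\), and let \(S=S_0+S_1\) and \(D=S_1-S_0\). Write \(\mathbb E_s\) for expectation given \(S=s\) when all success probabilities are equal, that is, under the distribution used in Fisher's exact test. Let \(\operatorname{clip}(y)=\max\{-1,\min\{y,1\}\}\), and define
\[
L_N=\frac{n\,p_{\lfloor n/2\rfloor}\,p_{\lceil n/2\rceil}}{p_{n-1}} .
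\]

**Proposition 4** *(i) If \(k>L_N\), then \(V(Q)>b/2\) for every design with \(n\) subjects in each arm.*

*(ii) If \(k\le L_N\), then complete randomization attains \(b/2\). An optimal rule is \(\psi=\operatorname{clip}(\lambda_SD)\), where \(\lambda_s\in[k/n,1]\) solves*
\[
\mathbb E_s\big[D\operatorname{clip}(\lambda_sD)\big]=\frac kn\cdot\frac{s(N-s)}{N-1}.\tag{4}
\]

**Corollary 5** *Let \(b<a\). The smallest sample size at which complete randomization attains \(b/2\) exceeds the one for coin flipping by either three or five.*

The slope must equal \(k\) at every common success rate. By completeness of \(S\), this imposes a separate condition for each value of \(S\), and the most demanding value determines \(L_N\). The argument adapts the classical theory of similar tests (Lehmann and Romano (2005, chapter 4)).

The harder part is to show that these local conditions are the only obstacle, since regret must be controlled at all \((\mu_0,\mu_1)\). The rule that does so is a conditional version of the piecewise linear rule of Montiel Olea, Qiu, and Stoye (2025). Table 1 illustrates the result. Its last row anticipates the next subsection.

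| \(b/a\) | 3/4 | 1/2 | 1/3 | 1/4 | 1/5 | 1/10 |
|---|---|---|---|---|---|---|
| Coin flipping | 3 | 7 | 15 | 25 | 39 | 157 |
| Complete randomization | 6 | 10 | 18 | 30 | 44 | 162 |
| Matched pairs | never | never | never | never | never | never |

*Table 1: Smallest sample size that attains the identification bound.*

### 4.2 Balancing a Covariate

I consider two standard designs.

- **Matched pairs:** \(X\) is real valued with a continuous distribution function, and \(N\) is even. A simple random sample is sorted by \(X\), consecutive subjects are paired, and an independent fair coin selects the treated member of each pair. Designs of this kind have optimality properties for estimation (Bai (2022)).
- **Strata of size \(2n\):** \(X\) takes \(J\) equally likely values, and \(n\) subjects are sampled into each cell, so that \(N=2nJ\).

**Proposition 6** *(i) For matched pairs, and for strata of size two or four, \(V(Q)=b/2\) if and only if \(k\le1\). This holds at every sample size.*

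*(ii) There is a universal constant \(c_0>0\) such that strata of any size \(2n\ge6\) attain \(b/2\) whenever \(k\le c_0\sqrt N\).*

*(iii) Fix \(n\) and let \(J\to\infty\). If strata of size \(2n\) attain \(b/2\) along a sequence of values of \(k\), then \(\limsup k^2/K_N^2\le1-1/(2n)\).*

A single subject attains the bound if \(k\le1\), and part (i) says that no number of matched pairs extends this range. For \(2a/3\le b<a\), three coin flips have strictly smaller minimax regret than every matched pair experiment. Poor matches are not the cause. The conclusion persists if \(\mu_{tx}\) is known to be Lipschitz in \(x\) with any positive constant.

For strata, the proof of (i) is a count of degrees. With at most two subjects per cell, \(h\) has degree at most two in each cell mean. The factor \(\Delta^2\) required by lemma 2 uses up both degrees, so \(h-k\Delta\) is a constant multiple of \(\Delta^2\). Such an \(h\) cannot stay within \([-1,1]\) if \(k>1\).

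Matched pairs fail for a similar reason: three subjects who are adjacent in \(X\) never all receive the same treatment. A third subject per cell leaves one degree free, and part (ii) shows that this is enough.

By part (iii), strata of six still need asymptotically at least 20% more subjects than coin flipping. The factor \(1-1/(2n)\) also appears in Hull's (2026) analysis of affine estimators.

### 4.3 Measuring the Loss

The preceding results concern exact attainment. The size of the loss depends on how the bias bound compares with sampling error. Let \(\Phi\) be the standard normal distribution function, and let
\[
\beta_0=\max_{m\ge0}\frac{m\,\Phi(-m)}{\Phi(m)}\approx0.227 .
\]

**Proposition 7** *(i) For complete randomization, matched pairs, and strata of any size, \(N\ge9k^2\) implies*
\[
V(Q)\le\frac b2\left(1+e^{-N/(24k^2)}\right).
\]

*(ii) Consider strata of size two with \(\kappa=1\). Fix \(a\) and \(\beta>0\), and let \(b=a\beta/\sqrt N\). If \(\beta\le\beta_0\), then \(V(Q)/V_N^*\to1\). If \(\beta>\beta_0\), then \(\liminf V(Q)/V_N^*>1\).*

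By part (i), the margin by which three coin flips beat many matched pairs is very small. Part (ii) shows that the cost of balance can nonetheless survive in the local asymptotics that motivate Gaussian models.

With one subject per cell, the limit experiment has an unknown variance. A rule that is steep enough when the variance is large is too easily misled when it is small. For large \(\beta\), the argument parallels Dantzig's (1940) theorem that no nontrivial test of a normal mean has a power function free of the variance.

The analysis has some limitations. I have not determined the exact threshold for strata of six or more, nor the size of the ratio in proposition 7(ii), which may be close to one. Designs that adapt to outcomes are excluded, as they are in Stoye (2012). Finally, the results use the fact that the bounds (1) are the same in all states with \(\Delta=0\), so they do not cover Stoye's hidden covariate model.

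## 5 Conclusion

With a perfectly valid experiment, minimax regret is indifferent between coin flipping and equal arms. Limited validity breaks the tie, and at odd sample sizes only coin flipping is optimal for all bias bounds. Balance has a price in the number of subjects needed to reach the identification bound. That price is three or five for equal arms, a constant factor for fixed strata of at least six, and infinite for matched pairs.

The findings also connect the two halves of Stoye (2012). There, a covariate of sufficiently small effect may be ignored. Here, any possible effect of the covariate, however small, can make it strictly suboptimal to use it in the design.

## A Proofs

**Preliminaries.** Rules form a weak* compact subset of \(L^\infty(Q\otimes\text{uniform})\), and regret in each state is weak* continuous by (2). Hence \(V(Q)\) is attained. The maximal regret of any rule is 1-Lipschitz in \(b\), and therefore so are \(V(Q)\) and \(V_N^*\).

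Expanding the product in (2) gives
\[
h(z)=\sum_{A\subseteq\{1,\dots,N\}}\mathbb E_Q\Big[\hat\psi_A(c)\prod_{i\in A}z(c_i)\Big],\qquad|\hat\psi_A|\le1.\tag{5}
\]
Let \(h_d\) collect the terms with \(|A|=d\).

I will twice use the following consequence of Scarf's (1958) bound. If \(W\) has mean \(u\ge0\), then
\[
\operatorname{Var}W\le\frac{4u^2}{(1+u)^2}\quad\Longrightarrow\quad(1+u)\big(1-\mathbb E\operatorname{clip}W\big)\le1.\tag{6}
\]
Indeed, \(1-\operatorname{clip}W\le(1-W)_+\), and
\[
2\,\mathbb E(1-W)_+\le1-u+\sqrt{(1-u)^2+\operatorname{Var}W}\le1-u+\frac{1+u^2}{1+u}=\frac2{1+u}.
\]

**Proposition 1 with a covariate.** Stoye's least favorable priors are supported on states with constant \(z\). In these states the scores are i.i.d. and independent of the cells under every design, so his lower bound applies. His rules depend only on the scores. Under \(\nu^N\) these are i.i.d. with mean \(\Delta\) in every state, so his upper bound applies as well.

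### Lemma 2

(i) If \(\theta>0\), regret is \(\theta(1-h)/2\le(b/2)(1+u)(1-h)\). If \(\theta<0\), it is at most \((b/2)(1-u)(1+h)\). No rule does better than \(b/2\), because regrets at \(z=0\), \(\theta=\pm b\) sum to \(b\).

(ii) Let \(\int\zeta\,d\nu=0\) and \(\sup|\zeta|\le\kappa/2\). For small \(|\Delta|\), the function \(z=\zeta+\Delta\) and either of \(\theta=a\Delta\pm b\) form a state. Hence
\[
\frac u{1+u}\le h(\zeta+\Delta)\le\frac u{1-u},
\]
which implies
\[
h(\zeta)=0,\qquad\partial_\Delta h(\zeta+\Delta)\big|_{\Delta=0}=k.\tag{7}
\]
If \(\zeta\) is replaced with \(\lambda\zeta\), both left sides are polynomials in \(\lambda\). So (7) holds for every bounded \(\zeta\) with mean zero.

Now enlarge the given space to contain the constants, and use \((\zeta,\Delta)\) as coordinates. By (7), \(h-k\Delta\) has no terms of degree zero or one in \(\Delta\). ∎

### Proposition 3

If (iii) holds, the decision maker can permute the data and apply proposition 1, which gives (i). Clearly (i) implies (ii). The last claim follows from the equivalence and continuity in \(b\). It remains to derive (iii) from (ii).

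**Step 1: The rule is majority.** Let \(k=K_N\), and let \(\psi\) have maximal regret \(b/2\). By (7) with \(\zeta=0\),
\[
K_N=\mathbb E\Big[\psi\sum_i\xi_i\Big]\le\mathbb E\Big|\sum_i\xi_i\Big|=K_N,
\]
where the \(\xi_i\) are fair signs independent of the cells. Their sum is never zero, so \(\psi=\operatorname{sign}\sum_i\xi_i\) almost surely.

Thus \(\hat\psi_A=w_{|A|}\) for constants \(w_d\). For constant \(z=\Delta\), the binomial distribution gives
\[
\frac d{d\Delta}\sum_d\binom Ndw_d\Delta^d=K_N(1-\Delta^2)^{(N-1)/2}.
\]
Together with \(w_0=0\), this shows that \(w_d\ne0\) exactly when \(d\) is odd, a well known property of majority (O'Donnell (2014, chapter 5)).

**Step 2: All moments of the design are determined.** Let \(\zeta\) be bounded with mean zero, and define \(G_d=\sum_{|A|=d}\mathbb E_Q\prod_{i\in A}\zeta(c_i)\). Applying (7) to \(\lambda\zeta\) yields, for all \(\lambda\),
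\[
\sum_{d\text{ odd}}w_dG_d\lambda^d=0,\qquad\sum_{d\text{ odd}}w_d(N-d+1)G_{d-1}\lambda^{d-1}=k.
\]
The first identity gives \(G_1=G_3=\dots=G_N=0\). The second gives \(G_2=G_4=\dots=G_{N-1}=0\). Hence any bounded \(z=\zeta+\Delta\) satisfies
\[
\mathbb E_Q\prod_iz(c_i)=\sum_dG_d\Delta^{N-d}=\Big(\int z\,d\nu\Big)^N.
\]
Take \(z=\sum_{j=1}^Ny_j1_{A_j}\) for measurable sets \(A_j\) of cells, and compare coefficients of \(y_1\cdots y_N\). The average of \(Q(A_{\sigma(1)}\times\dots\times A_{\sigma(N)})\) over permutations \(\sigma\) equals \(\prod_j\nu(A_j)\), which is (iii). ∎

### Proposition 4

Write \(g=k/n\) and \(\sigma_s^2=\mathbb E_sD^2=s(N-s)/(N-1)\).

**Step 1: Necessity.** Suppose that a rule attains \(b/2\). Consider states in which \(\mu_{tx}=\mu_t\). By sufficiency, the rule may be taken to depend on \((S_0,S_1)\) only.

At \(\mu_1=\mu+\Delta/2\) and \(\mu_0=\mu-\Delta/2\), the derivative of the log likelihood at \(\Delta=0\) is \(D/(2\mu(1-\mu))\). So (7) gives
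\[
\mathbb E[\psi D]=2k\mu(1-\mu)=g\,\mathbb ED^2\quad\text{whenever }\mu_0=\mu_1=\mu\in(0,1).
\]
Completeness of \(S\) implies \(\mathbb E_s[\psi D]=g\sigma_s^2\). Therefore \(k\le k_s:=n\,\mathbb E_s|D|/\sigma_s^2\) for \(0<s<N\).

To compute \(k_s\), sum the telescoping identity
\[
(2j-s)\binom nj\binom n{s-j}=n\left[\binom{n-1}{j-1}\binom{n-1}{s-j}-\binom{n-1}{j}\binom{n-1}{s-j-1}\right]
\]
over \(j>s/2\), and use \(\sigma_s^2\binom Ns=N\binom{N-2}{s-1}\). This gives
\[
k_s=n\,\frac{\binom{n-1}{\lfloor s/2\rfloor}\binom{n-1}{\lceil s/2\rceil-1}}{\binom{N-2}{s-1}}=\frac{n\,p_{\lfloor s/2\rfloor}\,p_{\lfloor(N-s)/2\rfloor}}{p_{n-1}}.
\]
The sequence \(p_j\) is decreasing and log-convex. So the minimum of \(k_s\) occurs at \(s=2\lfloor n/2\rfloor\) and equals \(L_N\). This proves (i).

Averaging \(L_N\sigma_s^2\le n\,\mathbb E_s|D|\) over \(s\) at \(\mu=1/2\) also shows that \(L_N\le K_N\le\sqrt N\).

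**Step 2: The rule exists.** Let \(k\le L_N\), so that \(g\le1\). The left side of (4) is continuous in \(\lambda_s\). It is at most \(g\sigma_s^2\) at \(\lambda_s=g\), and it equals \(\mathbb E_s|D|\ge g\sigma_s^2\) at \(\lambda_s=1\). So (4) has a solution.

If \(k\le1\), the rule is \(\psi=gD\). Then \(h=u\) and (3) holds. Assume from now on that \(k>1\).

In every state, \(S_0\) and \(S_1\) are independent binomials with success probabilities \(\mu_t=\int\mu_{tx}\,dP_X\). By symmetry and continuity, it suffices to verify (3) for \(0<\mu_0<\mu_1<1\). Given \(S=s\), the law of \(D\) is its law under \(\mathbb E_s\) tilted by \(e^{\eta D}\), where \(\eta>0\) is half the log odds ratio. Define
\[
q=\mu_1(1-\mu_0)+\mu_0(1-\mu_1),\qquad\rho=\tanh\eta=\Delta/q .
\]

**Step 3: The second inequality in (3).** The odd function \(f(d)=\operatorname{clip}(\lambda_sd)-gd\) is nonnegative on \([0,1/g]\) and negative beyond. Since \(\sinh(\eta d)/d\) increases in \(d>0\),
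\[
\mathbb E_s[f(D)e^{\eta D}]=\mathbb E_s[f(D)\sinh(\eta D)]\le g\sinh(\eta/g)\,\mathbb E_s[f(D)D]=0.
\]
Hence \(h\le\mathbb E[gD]=u\), which implies \((1-u)(1+h)\le1\).

**Step 4: The first inequality for large effects.** The function \(\operatorname{clip}(\lambda_sd)-\operatorname{clip}(gd)\) is odd and is nonnegative for \(d>0\). So \(h\ge\mathbb E\operatorname{clip}(gD)\). Furthermore,
\[
\operatorname{Var}(gD)=\frac{k^2(q-\Delta^2)}n\le\min\Big\{1,\frac{u^2}{n\rho\Delta}\Big\},
\]
because \(q-\Delta^2\le1/2\) and \(k^2\le N\). By (6), the first inequality in (3) holds unless
\[
u<1\quad\text{and}\quad4n\rho\Delta<(1+u)^2.\tag{8}
\]

**Step 5: A conditional bound.** Fix \(0<s<N\) and let \(m=\min\{s,N-s\}\). I claim that
\[
\mathbb E[\psi\mid S=s]\ge g\rho\sigma_s^2-\frac12\Big(1-\frac1m\Big)(g\rho\sigma_s^2)^2.\tag{9}
\]

The generating polynomial of a hypergeometric distribution has only real roots (Vatutin and Mikhailov (1982)). Under \(\mathbb E_s\), therefore, \(D\) is distributed as a sum of \(m\) independent signs with means \(\alpha_i\in(-1,1)\). The law of \(D\) is symmetric and determines the multiset \(\{\alpha_i\}\), so this multiset is invariant under negation. Tilting preserves independence and raises \(\alpha_i\) by
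\[
d_i=\frac{\rho(1-\alpha_i^2)}{1+\rho\alpha_i}.
\]

Let \(F(y)\) be the expectation of \(1-\operatorname{clip}(\lambda_sD)\) when the signs have means \(y\in(-1,1)^m\). Then \(F\) is positive, symmetric, and affine and nonincreasing in each coordinate. It satisfies \(F(-y)=2-F(y)\) and \(F(\alpha)=1\). Put \(r_i=-\partial_iF/F\ge0\).

Each \(r_i\) is nondecreasing in \(y_j\) for \(j\ne i\). To see this, let \(\omega(l)\) be the expectation of \(1-\operatorname{clip}(\lambda_sD)\) given that signs \(i\) and \(j\) sum to \(l\). The function \(1-\operatorname{clip}(\lambda_s\cdot)\) is log-concave. Convolution with a sign preserves log-concavity on a lattice of step two. Hence
\[
F^2\,\partial_jr_i=\partial_iF\,\partial_jF-F\,\partial_i\partial_jF=\tfrac14\big[\omega(0)^2-\omega(2)\omega(-2)\big]\ge0.
\]

Now raise the coordinates from \(\alpha_i\) to \(\alpha_i+d_i\), one at a time. The \(i\)th move multiplies \(F\) by a positive factor that is at most \(1-d_ir_i(\alpha)\). By the inequality of arithmetic and geometric means,
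\[
F(\alpha+d)\le\Big(1-\frac1m\sum_id_ir_i(\alpha)\Big)^m.
\]

The symmetries of \(F\) imply \(r_i(\alpha)=r_j(\alpha)\) whenever \(\alpha_j=-\alpha_i\). Averaging over such pairs gives
\[
\sum_id_ir_i(\alpha)=\rho\sum_i\frac{(1-\alpha_i^2)\,r_i(\alpha)}{1-\rho^2\alpha_i^2}\ge\rho\sum_i(1-\alpha_i^2)\,r_i(\alpha)=\rho\,\mathbb E_s[\psi D]=g\rho\sigma_s^2.
\]
The second to last equality holds because the sum and \(\mathbb E_s[\psi D]\) both equal the derivative of \(\mathbb E[\psi\mid S=s]\) at \(\eta=0\). Claim (9) follows from \((1-x)^m\le1-mx+\binom m2x^2\) on \([0,1]\).

**Step 6: Averaging over \(S\).** Split the \(N\) subjects into \(n\) pairs uniformly at random, and let \(B\) count pairs with unequal outcomes. Then \(\mathbb E[B\mid S=s]=\sigma_s^2\). Since \(2(N-m)\ge N-1\),
\[
\mathbb E[B(B-1)\mid S=s]=\sigma_s^2\,\frac{(m-1)(N-m-1)}{N-3}\ge\sigma_s^2\,\frac{(m-1)(N-m)}{N-1}=\Big(1-\frac1m\Big)\sigma_s^4 .
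\]
If \(S\in\{0,N\}\), then \(\psi=B=0\). Thus (9) gives
\[
h\ge g\rho\,\mathbb EB-\tfrac12(g\rho)^2\,\mathbb E[B(B-1)].
\]

Given the pairing, \(B\) is a sum of \(n\) independent indicators. A pair that spans both arms is unequal with probability \(q\). The two arms contain equally many internal pairs, and these are unequal with average probability \(q-\Delta^2\). The conditional mean of \(B\) is therefore at most \(nq\), and the Cauchy–Schwarz inequality gives \(\mathbb E[B(B-1)]\le(1-1/n)(nq)^2\). The expected share of internal pairs is below \(1/2\), so \(\mathbb EB\ge n(q-\Delta^2/2)\).

Since \(g\rho nq=u\), it follows that
\[
h\ge u-\frac{u^2}2\Big(\frac{\rho\Delta}u+1-\frac1n\Big).
\]
The desired bound \(h\ge u/(1+u)\) therefore holds if
\[
\frac{\rho\Delta}u\le\frac{1-u}{1+u}+\frac1n.\tag{10}
\]
If \(u\le1/(2n)\), the left side of (10) is \(\rho/k\le1\), and the right side is at least \(1-2u+1/n\ge1\). If \(u>1/(2n)\), then (8) gives
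\[
\frac{\rho\Delta}u<\frac1n+\frac{(1-u)^2}{4nu}\le\frac1n+\frac{1-u}2,
\]
which again implies (10). Lemma 2(i) completes the proof. ∎

### Corollary 5

Since \(k>1\), the smallest sample size for coin flipping is odd and at least 3, and no design with two subjects attains the bound. It suffices to show that \(L_N\le K_{N-3}\) for even \(N\ge4\) and that \(L_N\ge K_{N-5}\) for even \(N\ge6\).

From \(p_{j+1}/p_j=(2j+1)/(2j+2)\), the sequence \((j+\frac14)p_j^2\) increases and \((j+\frac13)p_j^2\) is nonincreasing. Both tend to \(1/\pi\), so
\[
j+\tfrac14\le\frac1{\pi p_j^2}\le j+\tfrac13 .
\]
Write \(L_N=(n-\frac12)\,p_{\lfloor n/2\rfloor}p_{\lceil n/2\rceil}/p_n\). For \(n\ge3\),
\[
\frac\pi4L_N^2\ge\frac{(n-\frac12)^2(n+\frac14)}{(n+\frac23)^2}\ge n-\frac{25}{12}\ge\frac{(n-2)^2}{n-\frac74}\ge\frac\pi4K_{N-5}^2 .
\]
For \(n\ge6\),
\[
\frac\pi4L_N^2\le\frac{(n-\frac12)(n+\frac13)}{n+\frac32}\le n-\frac43\le\frac{(n-1)^2}{n-\frac23}\le\frac\pi4K_{N-3}^2 .
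\]
For \(n=2,3,4,5\), the values of \(L_N\) are \(1,\frac32,\frac95,\frac{15}7\), and those of \(K_{N-3}\) are \(1,\frac32,\frac{15}8,\frac{35}{16}\). ∎

### Proposition 6

**(i)** The average score \(\bar\xi\) has mean \(\Delta\) under all of these designs. If \(k\le1\), the rule \(\psi=k\bar\xi\) therefore satisfies (3).

Conversely, suppose that a rule attains \(b/2\). By lemma 2, \(h_0=0\), \(h_1=k\Delta\), and \(\Delta^2\) divides each \(h_d\) with \(d\ge2\). It suffices to show that \(h_d(1)=0\) for \(d\ge3\), because then \(2k=h(1)-h(-1)\le2\). I will use the following fact, which holds because degrees in a single variable add under multiplication.

> (\(*\)) If \(R\) is a nonzero homogeneous polynomial of positive degree in \(y_1,\dots,y_l\), then \((y_1+\dots+y_l)^2R\) contains a monomial with some exponent at least 3.

*Strata of size two or four.* By (5), \(h_d\) has degree at most 2 in each of the \(2J\) cell means. So (\(*\)) gives \(h_d=0\) for \(d\ge3\).

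*Matched pairs.* After a quantile transformation, \(X\) is uniform on \([0,1]\). Label subjects in the order of sampling and fix \(3\le d\le N\). Define a symmetric signed measure on \(d\)-tuples of cells by
\[
\Gamma(E)=\frac1{d!}\sum_{i_1,\dots,i_d\text{ distinct}}\mathbb E_Q\Big[\hat\psi_{\{i_1,\dots,i_d\}}(c)\,1\{(c_{i_1},\dots,c_{i_d})\in E\}\Big].
\]
Then \(h_d(z)=\int z^{\otimes d}\,d\Gamma\). Implied constants below depend only on \(N\).

Divide \([0,1]\) into \(M\) equal intervals. Choose distinct intervals \(I_1,\dots,I_d\) and any treatments \(\tau_1,\dots,\tau_d\), and put \(A_j=\{\tau_j\}\times I_j\). The polynomial \(P(y)=h_d(\sum_jy_j1_{A_j})\) has the form \((y_1+\dots+y_d)^2R(y)\), with \(R\) homogeneous of degree \(d-2\). Its coefficient on \(y_1^{e_1}\cdots y_d^{e_d}\) is a multinomial coefficient times \(\Gamma(A_1^{e_1}\times\dots\times A_d^{e_d})\).

Suppose that \(e_j\ge3\) and that the cells of subjects \(i_1,\dots,i_d\) lie in this product set. Then \(I_j\) contains at least three subjects, hence a whole pair, hence a subject with treatment \(1-\tau_j\). This subject is not among \(i_1,\dots,i_d\). So \(d+1\) independent covariates fall into prescribed intervals, and a union bound over the extra subject limits the probability to \(NM^{-d-1}\). Thus every coefficient of \(P\) with an exponent of at least 3 is \(O(M^{-d-1})\).

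By (\(*\)), the linear map from \(R\) to these coefficients is injective. It acts on a finite dimensional space and does not depend on \(M\). Hence all coefficients of \(R\), and so of \(P\), are \(O(M^{-d-1})\). In particular, \(\Gamma(A_1\times\dots\times A_d)=O(M^{-d-1})\).

There are at most \((2M)^d\) such boxes, so together they contribute \(O(1/M)\) to \(h_d(1)\). The remaining tuples have two covariates in the same interval, and they also contribute \(O(1/M)\). Letting \(M\to\infty\) gives \(h_d(1)=0\).

If states are restricted to be Lipschitz, the scaling argument in lemma 2 gives (7) for all Lipschitz \(\zeta\) with mean zero. Every bounded \(\zeta\) with mean zero is a bounded \(\nu\)-almost everywhere limit of such functions, and each \(c_i\) has law \(\nu\). So (7) extends by dominated convergence, and the proof is unchanged.

**(ii)** Form \(\lfloor n/3\rfloor\) triples of subjects in each cell and discard the rest. There are \(M=2J\lfloor n/3\rfloor\ge N/5\) triples. For \(l=1,2,3\), let \(W_l\) be \(k\) times the average score of the \(l\)th members. These three variables are i.i.d. with mean \(u\). Let \(\bar W\) be their average, and let \(\mathcal T\) be the list of total scores of the triples. Define
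\[
\ell(y)=\sqrt{1+y^2}+\tfrac12,\qquad r(y)=-\frac y{y^2+\ell(y)},\qquad\psi=\bar W+\mathbb E\big[r(W_1)W_2W_3\mid\mathcal T\big].
\]
By sufficiency of \(\mathcal T\), the conditional expectation does not depend on the state. By independence,
\[
h=u+u^2\,\mathbb E\,r(W_1).
\]
It remains to show that \(|\psi|\le1\) and that (3) holds.

Write \(\langle y\rangle=1+|y|\), and let \(c_1\) and \(C\) denote positive universal constants. The odd function \(r\) satisfies \(|r^{(j)}(y)|\le C\langle y\rangle^{-1-j}\) for \(j=0,1,2\). For \(y\ge0\),
\[
r(y)+\frac1{1+y}=\frac{\ell-y}{(1+y)(y^2+\ell)}\ge\frac{c_1}{\langle y\rangle^3},\qquad1-|y+y^2r(y)|=\frac{y^2-(y-1)\ell}{y^2+\ell}\ge\frac{c_1}{\langle y\rangle}.\tag{11}
\]
For the last inequality, note that the numerator is positive (use \(\ell<y+1\) if \(y>1\)) and is asymptotic to \(y/2\).

Let \(\epsilon=k/\sqrt M\), assume \(\epsilon\le1\), and let \(e=(W_l-\bar W)_{l=1,2,3}\). Given \(\mathcal T\), each component of \(e\) is a sum of \(M\) independent centered terms of range at most \(2k/M\). The same is true of \(W_1-u\) unconditionally. By Hoeffding's inequality, their \(j\)th absolute moments are at most \(C\epsilon^j\) for \(j\le7\).

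For real \(y,y',j\), one has \(\langle y+y'\rangle^j\le\langle y\rangle^j\langle y'\rangle^{|j|}\). So on the segment from \((\bar W,\bar W,\bar W)\) to \((W_1,W_2,W_3)\), the second derivatives of \(r(y_1)y_2y_3\) are bounded by \(C\langle\bar W\rangle^{-1}(1+\|e\|)^5\). Likewise, \(|r''|\le C\langle u\rangle^{-3}\langle W_1-u\rangle^3\) between \(u\) and \(W_1\). The linear terms of both Taylor expansions have mean zero, so
\[
\big|\psi-\bar W-\bar W^2r(\bar W)\big|\le\frac{C\epsilon^2}{\langle\bar W\rangle},\qquad\big|\mathbb E\,r(W_1)-r(u)\big|\le\frac{C\epsilon^2}{\langle u\rangle^3}.
\]

If \(\epsilon\) is below a universal constant, (11) now gives \(|\psi|\le1\). For \(u\ge0\), it also gives \(-1/(1+u)\le\mathbb E\,r(W_1)\le1\), using \(r(u)\le0\). These bounds imply (3). Negative \(u\) is symmetric.

**(iii)** Let \(S_x\) and \(D_x\) be the sum and the difference of the success counts in stratum \(x\). Start from any \(\mu_{0x}=\mu_{1x}=\mu_x\in(0,1)\) and perturb the treatment effect in a single stratum. By lemma 2(ii), the derivative of \(h\) is \(k/J\). As in step 1 of proposition 4,
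\[
\mathbb E[\psi D_x]=\frac k{nJ}\,\mathbb ED_x^2 .
\]
The vector \((S_x)\) is complete and sufficient for \((\mu_x)\), so this identity also holds conditionally on \(S_x=n\) for all \(x\). Under that condition, the \(D_x\) are i.i.d. with mean zero and variance \(n^2/(2n-1)\). Summing over \(x\) and applying the central limit theorem gives
\[
\frac{kn}{2n-1}\le\mathbb E\Big[\,\Big|\sum_xD_x\Big|\;\Big|\;S_x=n\text{ for all }x\Big]=(1+o(1))\sqrt{\frac2\pi\cdot\frac{Jn^2}{2n-1}} .
\]
Thus \(k^2\le(1+o(1))(2/\pi)(N-J)\). ∎

### Proposition 7

**(i)** Use \(\psi=\operatorname{clip}W\) with \(W=k\bar\xi\). By Hoeffding's lemma, \(W-u\) is sub-Gaussian with variance proxy \(\tau^2=3k^2/N\le1/3\). For matched pairs, apply the lemma first to the pairs given the covariates, which contributes \(2k^2/N\). Then apply it to the conditional mean, an i.i.d. average, which contributes \(k^2/N\).

If \(u\ge1/2\), then (6) applies. If \(-1\le u\le1/2\), then
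\[
(1+u)(1-h)\le(1+u)\big(1-u+\mathbb E(W-1)_+\big)\le1+\frac32\int_{1/2}^\infty e^{-y^2/(2\tau^2)}dy\le1+3\tau^2e^{-1/(8\tau^2)}.
\]
This bounds regret in all states with \(\theta>0\). The others are symmetric.

**(ii)** By proposition 1, the central limit theorem, and Chebyshev's inequality,
\[
\sqrt N\,V_N^*/a\to v(\beta):=\max_{m\ge0}\,(m+\beta)\Phi(-m).
\]
Note that \(v(\beta)\ge\beta\) if and only if \(\beta\le\beta_0\). Let \(Y=\sqrt N\,\bar\xi\). It is a sum of independent terms, with mean \(m=\sqrt N\Delta\) and variance \(\sigma^2\le1\).

**Step 1: The case \(\beta\le\beta_0\).** Use \(\psi=\operatorname{sign}Y\), and by symmetry let \(\theta>0\). Regret times \(\sqrt N/a\) is at most \((m+\beta)\Pr(Y\le0)\). Consider any sequence of states along which \(m\) and \(\sigma\) converge, allowing \(m\to\infty\).

- If the limit of \(m\) is nonpositive, the upper limit of this expression is at most \(\beta\le v(\beta)\).
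- If it is infinite, the expression tends to zero by Chebyshev's inequality.
- Otherwise the expression tends to \((m+\beta)\Phi(-m/\sigma)\le v(\beta)\), read as zero if \(\sigma=0\).

Hence \(V(Q)/V_N^*\to1\).

**Step 2: A limiting rule.** Let \(\beta>\beta_0\), and suppose that the ratio tends to one along a subsequence. Because \(\kappa=1\), the problem is invariant under permutations of the \(N\) cells. So there are optimal rules \(\delta_N\) that depend on \(Y\) only. Extend them to step functions on \(\mathbb R\), constant on intervals of length \(2/\sqrt N\) centered at the possible values of \(Y\). Pass to a weak* limit \(\delta\).

Fix \(m\in\mathbb R\) and \(\sigma\in(0,1]\). Take even \(M\le N\) with \(M/N\to\sigma^2\). Give \(M\) cells the mean score \(m\sqrt N/M\), half of the others the mean \(1\), and the rest the mean \(-1\). By the local limit theorem for the binomial distribution, the histogram density of \(Y\) converges in \(L^1\) to the \(\mathcal N(m,\sigma^2)\) density. With \(Z\) standard normal, \(f(m,\sigma)=\mathbb E\,\delta(m+\sigma Z)\) therefore satisfies
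\[
(\beta+m)\big(1-f(m,\sigma)\big)\le v(\beta),\qquad(\beta-m)f(m,\sigma)\le v(\beta).\tag{12}
\]

**Step 3: Contradiction.** If \(\beta<\sqrt{\pi/2}\), then \(v(\beta)\) is attained at some \(m^*>0\). By (12),
\[
1-f(m^*,1)+f(-m^*,1)\le2\Phi(-m^*).
\]
The Neyman–Pearson lemma forces \(\delta(y)=1\{y>0\}\) almost everywhere. Letting \(\sigma\downarrow0\) and then \(m\uparrow0\) in (12) gives \(\beta\le v(\beta)\), which is false.

If \(\beta\ge\sqrt{\pi/2}\), then \(v(\beta)=\beta/2\), because \((m+\beta)\Phi(-m)\) is log-concave with nonpositive derivative at zero. Now (12) forces \(f(0,\sigma)=1/2\) and \(\partial_mf(0,\sigma)=1/(2\beta)\) for all \(\sigma\in(0,1]\). But
\[
\partial_mf(0,\sigma)=\frac1{\sqrt{2\pi}\,\sigma^3}\int y\,\delta(y)\,e^{-y^2/(2\sigma^2)}dy
\]
is real analytic on \(\sigma>0\) and is at most \(1/\sigma\) in absolute value. It cannot equal a positive constant on an interval. ∎
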